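# OUTER APPROXIMATION WITH ONE HALF-SPACE: STRONG CONVERGENCE WITHOUT UNIFORM CONVEXITY AND THE NECESSITY OF REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-iterative outer approximation method that stores a single half-space is proposed for minimizing a convex function over an intersection of closed convex sets in a Banach space. Under admissible control and a standard condition on the cuts, its output converges strongly if the objective has weakly compact lower level sets, is constant on no segment of its domain, and has the Kadec–Klee property away from its minimizer. Neither uniform convexity nor a constraint qualification is needed. For continuous coercive objectives with a unique unconstrained minimizer, these three conditions are necessary for the existence of any strongly convergent deterministic method that reads the constraints successively. Furthermore, a Banach space is reflexive if and only if some such method converges for every consistent, countable convex feasibility problem, and if and only if some deterministic local method converges for every 1-Lipschitzian convex function that has a minimizer. The obstruction in nonreflexive spaces applies to weak convergence and to measurable randomized procedures with complete knowledge of the data.

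**Key words.** block-iterative, convex feasibility problem, Haugazeau's method, Kadec–Klee property, outer approximation, reflexive Banach space, strong convergence

**AMS subject classifications.** 46B10, 65J05, 65K05, 90C25

## 1. Introduction.

Consider a real Banach space $\mathcal X$, a proper lower semicontinuous convex function $J\colon\mathcal X\to\,]-\infty,+\infty]$, and closed convex sets $(S_i)_{i\in I}$ whose intersection meets $\operatorname{dom}J$. We ask when an iterative method can solve the program

$$\text{(P)}\qquad\text{find }\overline x\in S\triangleq\bigcap_{i\in I}S_i\quad\text{such that }J(\overline x)=\inf_{x\in S}J(x)\triangleq\overline J,$$

and how much it must remember. Our standing assumption on $J$ is the following.

(A) The lower level sets of $J$ are bounded, and $J$ has exactly one minimizer $w$ over $\mathcal X$.

The answer involves three conditions.

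(B1) The lower level sets of $J$ are weakly compact.

(B2) $J$ is constant on no nondegenerate segment in $\operatorname{dom}J$.

(B3) If $x\in\operatorname{dom}J\smallsetminus\{w\}$, $y_n\rightharpoonup x$, and $J(y_n)\to J(x)$, then $y_n\to x$.

Outer approximation methods that accumulate all their cuts, as in [16], need little geometry. Conditions of type (B1)–(B3) go back to Fan and Glicksberg [12] and are known to secure the convergence of minimizers over nested sets [6], [17], [22]. The subproblems, however, grow without bound. The methods of Haugazeau [13] and of Laurent and Martinet [18] replace the past cuts by one half-space. Combettes [7] unified both families in a block-iterative framework, assuming that $\mathcal X$ is reflexive and that $J$ is uniformly convex on a suitable set. Uniform convexity or a variant of it also underlies the Bregman methods of [3], [19] and the analysis of mirror descent [20]. This assumption restricts the space as well as the objective: if it holds on a ball, then $\mathcal X$ is superreflexive [5]. It is therefore natural to ask whether uniform convexity is the price of bounded memory, and whether reflexivity is needed at all.

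We answer both questions.

* One half-space of memory suffices under (B1)–(B3), with admissible control and the usual cuts (Theorem 3.1). The classical method can fail under these conditions, even in $\ell^2$ (Example 6.1).
* If $J$ is continuous and one of (B1)–(B3) fails, then no deterministic method that reads the constraints successively converges strongly for all solvable programs (Theorem 5.2). For such objectives, unlimited memory thus guarantees convergence in no case where one half-space does not.
* Convex feasibility and Lipschitzian convex minimization admit methods that converge on every solvable instance exactly in reflexive spaces (Theorem 6.1). The classes of methods are those of Definition 1.1.

The closest impossibility result known to us concerns linear equations. On a separable space, all injective bounded operators have regularizable inverses exactly when the space is quasi-reflexive [8], [23]. Those inverses are nonetheless always Borel maps. For convex constraints we show that even measurable solution procedures fail in every nonreflexive space. The proof encodes trees in the space, a device used by Kaufman [14] to study norm-attaining functionals.

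In the algorithm, $\mathfrak m(\ell)$ denotes the minimizer of $J$ over $\{\ell\le0\}$, where $\ell$ is a continuous affine function.

**ALGORITHM 1.1.**

*Step 0.* Take $\rho\in\,]0,1[$ and $\tau_0>0$. Set $\ell_0\equiv-1$, $x_0=w$, and $n=0$.

*Step 1.* Take a nonempty block $I_n\subset I$ and a cut $H_n\supset\bigcap_{i\in I_n}S_i$, which is a closed half-space or $\mathcal X$. Set $\delta_n=d(x_n,H_n)$.

*Step 2.* If $\delta_n<\tau_n$, set $\ell_{n+1}=\ell_n$ and go to Step 4.

*Step 3.* Write $H_n=\{h_n\le0\}$, where $h_n$ is affine with slope of norm 1, and set $\widetilde h_n=h_n-\delta_n/4$. If $x_n=w$, set $\ell_{n+1}=\widetilde h_n$. Otherwise, find by bisection $t_n\in\,]0,1[$ such that $\ell_{n+1}=(1-t_n)\ell_n+t_n\widetilde h_n$ satisfies

$$\delta_n/4\le\|\mathfrak m(\ell_{n+1})-x_n\|\le\delta_n/2.\tag{1.1}$$

*Step 4.* Set $x_{n+1}=\mathfrak m(\ell_{n+1})$ and $\tau_{n+1}=\rho\max\{\tau_n,\delta_n\}$. Increase $n$ by 1 and go to Step 1.

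The *output* at time $n$ is $z_n=x_m$, where $m$ is the first index that minimizes $\tau_m$ over $\{0,\dots,n\}$.

An iteration that executes Step 3 will be called *serious*. In contrast with [7], rule (1.1) keeps the new iterate outside the cut. It resembles the line search conditions of [24], and it leads to a summability argument of the kind behind Ekeland's principle [11].

The competing methods are as follows. No continuity, computability, or bound on storage is imposed on them.

**DEFINITION 1.1.** A *sequential method* is a sequence of maps $(\Phi_n)_{n\ge0}$ which, given closed convex sets $(S_i)_{i\in\mathbb N}$, outputs the points $\Phi_n(S_0,\dots,S_n)\in\mathcal X$. A *local method* for minimizing a function $f$ chooses its $n$th query point $y_n$ and its $n$th output as functions of the germs of $f$ at $y_0,\dots,y_{n-1}$.

Any deterministic method that inspects finitely many sets per iteration gives a sequential method: let $\Phi_n$ return the last of its iterates of index at most $n$ that can be computed from $S_0,\dots,S_n$.

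Section 2 contains preliminaries. Convergence is proved in section 3, and cuts are constructed in section 4. Section 5 establishes the necessity results. Section 6 contains the characterization of reflexivity and examples, and section 7 treats weak* closed constraints.

## 2. Preliminaries.

**2.1. Notation and basic facts.** The dual of $\mathcal X$ is $\mathcal X'$, and $B(x,\sigma)$ is a closed ball. The arrows $\rightharpoonup$ and $\to$ denote weak and strong convergence. We use freely the weak lower semicontinuity of $J$ and the Eberlein–Šmulian theorem.

The continuous affine functions $\ell\colon x\mapsto\ell(w)+\langle x-w,\ell'\rangle$ form a Banach space $\mathcal A$ under the norm $|\ell(w)|+\|\ell'\|$. If the slope $\ell'$ has norm 1, then $d(x,\{\ell\le0\})=\max\{\ell(x),0\}$. Set

$$\mathcal U=\{\ell\in\mathcal A\mid(\exists u\in\operatorname{dom}J)\ \ell(u)<0\}.$$

Under (B1)–(B2), $J$ has a unique minimizer $\mathfrak m(C)$ over every closed convex set $C$ that meets $\operatorname{dom}J$. In particular, $\overline x$ is well defined, and so is $\mathfrak m(\ell)$ for $\ell\in\mathcal U$.

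We call $J$ *locally uniformly rotund* (LUR) at $x\in\operatorname{dom}J$ if

$$J(y_n)\to J(x)\ \text{ and }\ J\Big(\frac{y_n+x}2\Big)\to J(x)\quad\Rightarrow\quad y_n\to x.\tag{2.1}$$

Every reflexive space has an equivalent norm that is LUR at every point [21].

Let $\Sigma$ be the set of finite sequences in $\mathbb N$, including the empty sequence $\varnothing$, and let $sj$ denote $s\in\Sigma$ followed by $j$. A *tree* is a subset of $\Sigma$ that contains the initial segments of its elements. A *branch* of a tree is a sequence $b\in\mathbb N^{\mathbb N}$ all of whose initial segments $b|k$ belong to it. The trees form a compact metrizable space $\mathcal T\subset\{0,1\}^\Sigma$. The next fact is due to Becker [4]; we recall a proof.

**LEMMA 2.1.** *A Borel set $\mathcal B\subset\mathcal T$ that contains every tree with exactly one branch also contains a tree with no branch.*

*Proof.* Suppose not, and let $A\subset\{0,1\}^{\mathbb N}$ be Borel. There is a continuous bijection $\varphi$ from a closed set $F\subset\mathbb N^{\mathbb N}$ onto $A$ [15, Thm. 13.7]. The tree

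$$T(\xi)=\{b|k\mid b\in F,\ k\in\mathbb N,\ \varphi(b)|k=\xi|k\}$$

depends continuously on $\xi\in\{0,1\}^{\mathbb N}$, and its branches are the points $b\in F$ with $\varphi(b)=\xi$. Hence $A=\{\xi\mid T(\xi)\in\mathcal B\}$. All Borel subsets of $\{0,1\}^{\mathbb N}$ would then belong to one Borel class, contrary to [15, Thm. 22.4]. ∎

**2.2. On conditions (B1)–(B3).**

**PROPOSITION 2.1.** *If (B1) holds and $J$ is LUR at every point of its domain, then (A), (B2), and (B3) hold.*

*Proof.* Constant sequences in (2.1) give (B2), and (A) follows from (B1)–(B2). In the situation of (B3), convexity and weak lower semicontinuity give $J((y_n+x)/2)\to J(x)$, so (2.1) applies. ∎

The proposition covers LUR norms on reflexive spaces. It also covers assumptions (A1)–(A2) of [7], once $J$ is set equal to $+\infty$ outside the bounded set on which it is assumed there to be uniformly convex. Conditions (B1)–(B3) hold as well for the strongly rotund functions of [6]. These include the Boltzmann–Shannon entropy on $L^1$ of a finite measure space.

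## 3. Convergence analysis.

Conditions (B1)–(B3) are in force in this section and the next. We begin with two properties of minimization over a half-space.

**LEMMA 3.1.** *Suppose that $\ell_n\to\ell$ in $\mathcal U$. Then $J(\mathfrak m(\ell_n))\to J(\mathfrak m(\ell))$. If $\mathfrak m(\ell)\ne w$, then $\mathfrak m(\ell_n)\to\mathfrak m(\ell)$.*

*Proof.* Set $x=\mathfrak m(\ell)$ and $y_n=\mathfrak m(\ell_n)$, and take $u\in\operatorname{dom}J$ with $\ell(u)<0$. For each $\theta\in\,]0,1]$, we eventually have $\ell_n((1-\theta)x+\theta u)<0$. Convexity then gives $\limsup J(y_n)\le J(x)$, so $(y_n)$ lies in a weakly compact set. If $y$ is the weak limit of a subsequence, then $\ell(y)\le0$ and $J(y)\le J(x)$, whence $y=x$. Thus $y_n\rightharpoonup x$ and $J(y_n)\to J(x)$. The last claim follows from (B3). ∎

**LEMMA 3.2.** *Let $\ell\in\mathcal U$ satisfy $\ell(w)=1$, and set $x=\mathfrak m(\ell)$. If $\ell(y)\le-\mu\le0$, then*

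$$J(y)-J(x)\ge\mu\,(J(x)-J(w)).$$

*Proof.* The point $(y+\mu w)/(1+\mu)$ lies in $\{\ell\le0\}$. Hence $(1+\mu)J(x)\le J(y)+\mu J(w)$. ∎

**PROPOSITION 3.1.** *Algorithm 1.1 is well defined, and each bisection terminates. Moreover:*

(i) *$\ell_n<0$ on $S$ and $J(x_n)\le J(x_{n+1})\le\overline J$ for every $n$.*

(ii) *After the first serious iteration, $x_n\ne w$ and $\ell_n(w)>0$.*

(iii) *$\|x_{n+1}-x_n\|\le\delta_n/2$ for all but at most one $n$.*

*Proof.* Assume inductively that $\ell_n<0$ on $S$, and consider a serious iteration. Then $\widetilde h_n\le-\delta_n/4<0$ on $S$. Every function $\ell^t=(1-t)\ell_n+t\widetilde h_n$, $t\in[0,1]$, is therefore negative on $S$ and belongs to $\mathcal U$. The point $x^t=\mathfrak m(\ell^t)$ satisfies $J(x^t)\le\overline J$.

If $x_n=w$, then $\widetilde h_n(w)=3\delta_n/4>0$, so $J(x_{n+1})>J(w)$.

Now suppose that $x_n\ne w$. If $\|x^t-x_n\|\le\delta_n/2$, then $\widetilde h_n(x^t)\ge\delta_n/4$. Since $\ell^t(x^t)\le0$, this forces $t<1$ and $\ell_n(x^t)\le0$. Thus

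$$\|x^t-x_n\|\le\delta_n/2\quad\Rightarrow\quad t<1,\quad\widetilde h_n(x^t)\ge\delta_n/4,\quad J(x^t)\ge J(x_n).\tag{3.1}$$

Starting from $[0,1]$, bisection maintains an interval $[a_j,b_j]$ with

$$\|x^{a_j}-x_n\|<\delta_n/4\quad\text{and}\quad\|x^{b_j}-x_n\|>\delta_n/2,\tag{3.2}$$

and it stops when the midpoint satisfies (1.1). If it never stops, then $a_j$ and $b_j$ have a common limit $t$. By Lemma 3.1 and (3.1),

$$J(x^t)=\lim_j J(x^{a_j})\ge J(x_n)>J(w).$$

By Lemma 3.1 again, both $x^{a_j}$ and $x^{b_j}$ converge strongly to $x^t$, which contradicts (3.2).

Item (i) now follows from (3.1). Item (ii) follows from monotonicity, since $\ell_n(w)\le0$ would give $x_n=w$. Finally, (ii) and (1.1) give (iii). ∎

The next result replaces the use of uniform convexity in [7, Prop. 3.1]. If all serious cuts were deep, the stored affine functions would, after rescaling, follow a path of finite length. Continuity of $\mathfrak m$ at the end of that path is then enough for a contradiction.

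**PROPOSITION 3.2.** *Every orbit of Algorithm 1.1 satisfies $\inf_n\tau_n=0$.*

*Proof.* Suppose that $\tau_n\ge\varepsilon>0$ for all $n$. Then infinitely many iterations are serious, and $\delta_n\ge\varepsilon$ at each of them. Fix $n_0$ with $x_{n_0}\ne w$, and consider only $n\ge n_0$. Set $L_n=\ell_n/\ell_n(w)$. At a serious iteration set

$$\lambda_n=\frac{t_n}{(1-t_n)\ell_n(w)},$$

and at the others set $\lambda_n=0$ and $\widetilde h_n=0$. In both cases,

$$c_nL_{n+1}=L_n+\lambda_n\widetilde h_n,\qquad c_n=1+\lambda_n\widetilde h_n(w)>0.\tag{3.3}$$

Since $L_{n+1}(x_{n+1})\le0$, (3.1) gives $L_n(x_{n+1})\le-\lambda_n\varepsilon/4$. Lemma 3.2 yields

$$J(x_{n+1})-J(x_n)\ge\frac{\lambda_n\varepsilon}{4}\big(J(x_{n_0})-J(w)\big).$$

As $J(x_n)\le\overline J$, we obtain $\sum_n\lambda_n<+\infty$.

Let $\gamma$ be the diameter of $\{J\le\overline J\}$. Then $\delta_n\le\|x_n-\overline x\|\le\gamma$ and $|\widetilde h_n(w)|\le2\gamma$. Hence $(\widetilde h_n)$ is bounded in $\mathcal A$ and $\sum_n|c_n-1|<+\infty$. The products $\pi_n=\prod_{j=n_0}^{n-1}c_j$ therefore converge to some $\pi\in\,]0,+\infty[$. By (3.3),

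$$\pi_nL_n=L_{n_0}+\sum_{j=n_0}^{n-1}\pi_j\lambda_j\widetilde h_j,$$

and the right-hand side converges in $\mathcal A$ to some $L$.

We have $L(\overline x)\le L_{n_0}(\overline x)<0$, so $L\in\mathcal U$. We also have $L(w)=\pi>0$, so $\mathfrak m(L)\ne w$. By Lemma 3.1, $x_n=\mathfrak m(\pi_nL_n)$ converges strongly. This is impossible, since (1.1) gives $\|x_{n+1}-x_n\|\ge\varepsilon/4$ infinitely often. ∎

The following notions are adapted from [2], [7].

**DEFINITION 3.1.** The control is *admissible* if, for every $i\in I$, there is an integer $M_i\ge1$ such that $i$ belongs to at least one of any $M_i$ consecutive blocks. The cuts are *focusing* if, for every $i\in I$ and every increasing sequence $(n_k)$ with $i\in\bigcap_kI_{n_k}$,

$$x_{n_k}\rightharpoonup x\ \text{ and }\ \delta_{n_k}\to0\quad\Rightarrow\quad x\in S_i.$$

**THEOREM 3.1.** *Suppose that (B1)–(B3) hold and that Algorithm 1.1 is run with admissible control and focusing cuts. Then $J(x_n)\uparrow\overline J$ and $z_n\to\overline x$. If $J$ is LUR at $\overline x$, then also $x_n\to\overline x$.*

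*Proof.* If $\overline x=w$, Proposition 3.1(i) gives $x_n\equiv w$. Assume that $\overline x\ne w$.

Take any sequence $(n_k)$ with $\tau_{n_k}\to0$; one exists by Proposition 3.2. Necessarily $n_k\to+\infty$. By (B1), we may pass to a subsequence such that $x_{n_k}\rightharpoonup x$.

Fix $i\in I$. For large $k$, choose $j_k\in\{1,\dots,M_i\}$ with $i\in I_{n_k-j_k}$. Step 4 implies

$$\delta_{n_k-j}\le\rho^{-M_i}\tau_{n_k}\qquad(1\le j\le M_i).$$

Thus $\delta_{n_k-j_k}\to0$ and, by Proposition 3.1(iii), $x_{n_k-j_k}-x_{n_k}\to0$. The focusing property gives $x\in S_i$. Hence $x\in S$, and

$$\overline J\le J(x)\le\lim_nJ(x_n)\le\overline J.$$

It follows that $x=\overline x$ and $J(x_n)\uparrow\overline J$. By (B3), the subsequence converges strongly.

The argument applies to every subsequence, so $x_{n_k}\to\overline x$ whenever $\tau_{n_k}\to0$. In particular, $z_n\to\overline x$.

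Finally, $x_n$ and $\overline x$ both lie in $\{\ell_n\le0\}$. Therefore $J(x_n)\le J((x_n+\overline x)/2)\le\overline J$, and (2.1) gives the last claim. ∎

## 4. Cut construction schemes.

We check that the surrogate cuts of [7, section 4.2] are focusing. Let $I_n$ be finite. For each $i\in I_n$, take a set $H_{i,n}\supset S_i$ that is a closed half-space or $\mathcal X$, and put $d_{i,n}=d(x_n,H_{i,n})$. If $d_{i,n}>0$, write $H_{i,n}=\{h_{i,n}\le0\}$ with a slope of norm 1; otherwise put $h_{i,n}=0$.

Fix $\mu\in\,]0,1]$. Take convex weights $(\mu_{i,n})_{i\in I_n}$ that give weight at least $\mu$ to an index maximizing $d_{i,n}$, and define

$$H_n=\Big\{x\in\mathcal X\ \Big|\ \sum_{i\in I_n}\mu_{i,n}d_{i,n}h_{i,n}(x)\le0\Big\}.\tag{4.1}$$

**PROPOSITION 4.1.** *The cuts (4.1) are focusing if each $i\in I$ is treated in one of the following ways.*

(i) *For some $\theta_i>0$, $d_{i,n}\ge\theta_i\,d(x_n,S_i)$ whenever $i\in I_n$.*

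(ii) *$S_i=\{g_i\le0\}$, where $g_i\colon\mathcal X\to\mathbb R$ is convex and Lipschitzian on bounded sets, and $H_{i,n}=\{x\mid g_i(x_n)+\langle x-x_n,t'_{i,n}\rangle\le0\}$ with $t'_{i,n}\in\partial g_i(x_n)$.*

*Proof.* Put $d_n=\max_{i\in I_n}d_{i,n}$. The affine function in (4.1) is at least $\mu d_n^2$ at $x_n$, and its slope has norm at most $d_n$. Hence $\delta_n\ge\mu d_n$.

Along a subsequence as in Definition 3.1, we thus have $d_{i,n_k}\to0$. In case (i), $d(x_{n_k},S_i)\to0$. In case (ii), $g_i(x_{n_k})\le\|t'_{i,n_k}\|d_{i,n_k}\to0$. The weak lower semicontinuity of $d(\cdot,S_i)$ or of $g_i$ gives $x\in S_i$. ∎

Most violated constraint control is covered too. Suppose that $S_i=\{g_i\le0\}$, where the $g_i$ are convex with a common Lipschitz constant $\zeta$. If $H_n$ is the subgradient half-space of a most violated constraint, then $g_i(x_n)\le\zeta\delta_n$ for every $i$. Theorem 3.1 therefore applies with $I_n=I$.

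**COROLLARY 4.1.** *Under (B1)–(B3), Algorithm 1.1 defines a sequential method that converges strongly to $\overline x$ for every sequence $(S_i)_{i\in\mathbb N}$ of closed convex sets whose intersection meets $\operatorname{dom}J$.*

*Proof.* Take $I_n=\{\mathrm i(n)\}$, where $2^{\mathrm i(n)}$ is the largest power of 2 dividing $n+1$. This control is admissible and $\mathrm i(n)\le n$. If $x\notin S_i$, the Hahn–Banach theorem provides a half-space containing $S_i$ at distance $d(x,S_i)$ from $x$. Fix a selection of such half-spaces and apply Proposition 4.1(i) and Theorem 3.1. ∎

## 5. Necessity of the conditions.

**5.1. Weak compactness.** A map $z$ into $\mathcal X$ is *scalarly measurable* if $\langle z,x'\rangle$ is measurable for every $x'\in\mathcal X'$. In the next theorem, the procedure receives the whole problem at once and may be randomized.

**THEOREM 5.1.** *Let $E\subset\mathcal X$ be bounded, closed, and convex, but not weakly compact. There exist a closed convex set $K\subset E$ and closed half-spaces $(G_s)_{s\in\Sigma}$ such that the sets*

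$$K_T=K\cap\bigcap_{s\notin T}G_s\qquad(T\in\mathcal T)$$

*have the following property. Let $(\Omega,\mathcal F,\mathsf P)$ be a probability space, and let the maps $z_n\colon\mathcal T\times\Omega\to\mathcal X$ be scalarly measurable for the product $\sigma$-algebra. Then, for some $T$, the set $K_T$ consists of a single point and, almost surely, $(z_n(T,\omega))$ does not converge weakly to that point.*

*Proof.* After a translation, $0\in E$. The weak* closure of $E$ in $\mathcal X''$ contains a point $x''\notin\mathcal X$. Choose $e'\in\mathcal X'$ with $x''(e')=2$. The closed convex set $\{x\in E\mid\langle x,e'\rangle\ge1\}$ has $x''$ in its weak* closure, so it is not weakly compact.

By a theorem of Kadec and Pełczyński, a bounded set that is bounded away from 0 and is not relatively weakly compact contains a basic sequence [1, Thm. 1.5.6]. Divide each term of such a sequence by its value under $e'$, and relabel. This gives a basic sequence $(e_s)_{s\in\Sigma}$ in $E$ with $\langle e_s,e'\rangle=1$.

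Let $\mathcal V$ be its closed span, extend its coordinate functionals to $e_s'\in\mathcal X'$, and write $a_s(x)=\langle x,e_s'\rangle$. Set $G_s=\{a_s\le0\}$. Let $K$ be the set of $x\in\mathcal V$ such that

$$\langle x,e'\rangle=1,\quad a_\varnothing(x)=\tfrac12,\quad a_s(x)\ge0,\quad\sum_{j\in\mathbb N}a_{sj}(x)\le\tfrac12a_s(x)\qquad(s\in\Sigma).\tag{5.1}$$

This set is closed and convex.

Let $x\in K$. Applying $e'$ to its basis expansion gives $\sum_sa_s(x)=1$. Thus $x$ is an infinite convex combination of the $e_s$, and $x\in E$. By (5.1), the coordinates indexed by sequences of length $k$ have sum at most $2^{-k-1}$. Since these bounds add up to 1, the last inequality in (5.1) is an equality for every $s$. Consequently, $\{s\mid a_s(x)>0\}$ is a nonempty tree in which every element has an immediate successor. If $x\in K_T$, this tree is contained in $T$.

It follows that, if $T$ has exactly one branch $b$, then

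$$K_T=\{x_T\},\qquad x_T=\sum_{k\ge0}2^{-k-1}e_{b|k}.\tag{5.2}$$

Now set $\alpha_s(T,\omega)=\limsup_na_s(z_n(T,\omega))$. Let $W$ consist of the pairs $(T,\omega)$ for which $\alpha_\varnothing>0$ and

$$(\forall s\in\Sigma)\quad\alpha_s>0\ \Rightarrow\ \big[\,s\in T\text{ and }(\exists j\in\mathbb N)\ \alpha_{sj}>0\,\big].$$

This set is measurable. By Fubini's theorem,

$$\mathcal B=\big\{T\in\mathcal T\mid\mathsf P\{\omega\mid(T,\omega)\in W\}>0\big\}$$

is Borel. Every tree in $\mathcal B$ has a branch. Lemma 2.1 therefore provides a tree $T\notin\mathcal B$ with exactly one branch. By (5.2), $z_n(T,\omega)\rightharpoonup x_T$ implies $(T,\omega)\in W$, and the latter event has probability zero. ∎

**COROLLARY 5.1.** *Let $E$ be as in Theorem 5.1. For every sequential method, there is a sequence of closed convex sets whose intersection is a single point of $E$ to which the outputs do not converge weakly.*

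*Proof.* Enumerate $\Sigma$ as $(s_i)_{i\ge1}$. Take $S_0=K$. For $i\ge1$, take $S_i=G_{s_i}$ if $s_i\notin T$, and $S_i=\mathcal X$ otherwise. Each output depends on finitely many coordinates of $T$, so it is measurable. ∎

**COROLLARY 5.2.** *Suppose that $\mathcal X$ is not reflexive. For every local method, there is a 1-Lipschitzian convex function with a unique minimizer to which the outputs do not converge weakly.*

*Proof.* Carry out the above construction with $E=B(0,1)$, so that $0\in G_s$ for all $s$. The function

$$f_T(x)=\sup\Big(\{d(x,K)\}\cup\{2^{-i}d(x,G_{s_i})\mid s_i\notin T\}\Big)$$

is nonnegative, convex, and 1-Lipschitzian, and its zero set is $K_T$. Run the method on $f_T$. Let $z_n(T)$ be the first zero of $f_T$ among the queries $y_0,\dots,y_{n-1}$ if there is one, and the $n$th output otherwise.

Suppose that $f_T(y)>0$. Since $d(x,G_s)\le\|x\|$, the terms with large $i$ are inactive near $y$. Hence $f_{T'}$ and $f_T$ have the same germ at $y$ for all $T'$ near $T$. For fixed $y$, the space $\mathcal T$ thus splits into the closed set $\{T\mid f_T(y)=0\}$ and countably many open sets on which the germ at $y$ is constant.

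Apply this splitting to the successive queries, stopping at the first zero. By induction, $z_n$ is constant on each member of a countable Borel partition of $\mathcal T$, so Theorem 5.1 applies. Take the tree $T$ that it provides. If the outputs converged weakly to the unique zero of $f_T$, then so would $(z_n(T))$, a contradiction. ∎

**5.2. Conditions (B2) and (B3).** We shall use the following observation. Suppose that a sequential method has been given $S_0\supset\dots\supset S_m$, and let $Q\subset S_m$. Repeating $Q$ forever produces a problem with feasibility set $Q$. If the method converges strongly on that problem, finitely many repetitions bring its output as close as desired to the limit. That output is unaffected by the sets presented afterwards.

**THEOREM 5.2.** *Let $J\colon\mathcal X\to\mathbb R$ be continuous and convex, and suppose that (A) holds. The following are equivalent.*

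(i) *Some sequential method converges strongly to a solution of (P) for every sequence of closed convex sets for which (P) has a solution.*

(ii) *Conditions (B1)–(B3) hold.*

*In this case, the method in (i) can be taken to be Algorithm 1.1.*

*Proof.* In view of Corollary 4.1, only (i) $\Rightarrow$ (ii) needs proof. Corollary 5.1, applied to the lower level sets of $J$, gives (B1). In particular, (P) has a solution whenever $S\ne\varnothing$.

Suppose that (B2) or (B3) fails. Then there exist $v\ne w$, $\varepsilon>0$, a bounded sequence $(u_j)$, and functionals $u_j'$ of norm 1 such that, with $r=J(v)$,

$$\begin{gathered}J(u_j)\to r,\qquad\langle u_j-v,v'\rangle\to0\quad\text{for all }v'\in\partial J(v),\\ \langle u_j-v,u_j'\rangle\ge\varepsilon,\qquad\liminf_m\langle u_m-v,u_j'\rangle\ge0\quad\text{for all }j.\end{gathered}\tag{5.3}$$

Indeed, if $J$ is constant on a segment, let $v$ be its midpoint and let every $u_j$ be the same endpoint. If (B3) fails at $v$, take $u_j\rightharpoonup v$ with $J(u_j)\to r$ and $\|u_j-v\|\ge\varepsilon$. In either case let $u_j'$ norm $u_j-v$.

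By continuity, we can choose $v'\in\partial J(v)$ such that $\langle w-v,v'\rangle$ is the directional derivative of $J$ at $v$ in the direction $w-v$. Put

$$a=r+\langle\cdot-v,v'\rangle\le J,\qquad\kappa=\frac{r-J(w)}{r-a(w)}\in\,]0,1].$$

Call a bounded closed convex set *ample* if, for some $\sigma>0$, it contains $B(v,\sigma)$ and all but finitely many of the balls $B(u_j,\sigma)$. Given an ample set $R$, a point $p\in R$ with $J(p)<r$, an index $j$, and $\eta>0$, define

$$R'=\{x\in R\mid a(x)\ge r-\eta,\ \langle x-v,u_j'\rangle\ge-\eta\},\qquad Q=\operatorname{conv}(\{p\}\cup R').$$

By (5.3), $R'$ is ample. The set $Q$ is closed and convex, and $R'\subset Q\subset R$. Let $y=\alpha p+(1-\alpha)x$, with $x\in R'$ and $\alpha\in[0,1]$, minimize $J$ over $Q$. Then $J(p)\ge a(y)\ge\alpha a(p)+(1-\alpha)r-\eta$, so

$$\alpha\ge\frac{r-J(p)-\eta}{r-a(p)}.\tag{5.4}$$

We use two choices of $p$.

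(a) Take $p=v+\theta(w-v)$. By the choice of $v'$, $(r-J(p))/(r-a(p))\to1$ as $\theta\downarrow0$. If first $\theta$ and then $\eta$ are small, (5.4) and the boundedness of $R$ give $\|y-v\|\le\kappa\varepsilon/16$ for every minimizer $y$.

(b) Take $p=u_j+\theta(w-u_j)$, where $\theta\in\,]0,1]$ satisfies $\theta\sup_j\|w-u_j\|\le\min\{\sigma,\varepsilon/2\}$. As $j\to+\infty$,

$$r-J(p)\ge\theta(r-J(w))+o(1),\qquad r-a(p)=\theta(r-a(w))+o(1).$$

For large $j$ and small $\eta$, (5.4) gives $\alpha\ge\kappa/2$. Every minimizer then satisfies

$$\|y-v\|\ge\langle y-v,u_j'\rangle\ge\alpha\varepsilon/2-\eta\ge\kappa\varepsilon/8.$$

Start from a large ball and alternate (a) and (b), replacing $R$ by $R'$ each time. This produces decreasing sets $Q_k$, all containing $v$. Present them in order, repeating each $Q_k$ until the output is within $\kappa\varepsilon/64$ of a minimizer over $Q_k$. The resulting program has a solution. Yet the distance from the output to $v$ is infinitely often at most $5\kappa\varepsilon/64$ and infinitely often at least $7\kappa\varepsilon/64$. This contradicts (i). ∎

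**5.3. Comments.** The proof of Theorem 5.1 uses only the measurability of the functions $\alpha_s$. It therefore also excludes finitely iterated limits of measurable procedures, such as an inner iteration followed by the removal of a regularization parameter. All the negative results concern convergence of the iterates; they do not prevent residuals from tending to zero. The necessity of (B2)–(B3) is asserted only for continuous objectives and sequential methods.

## 6. Applications and examples.

**6.1. A characterization of reflexivity.**

**THEOREM 6.1.** *For a real Banach space $\mathcal X$, the following are equivalent.*

(i) *$\mathcal X$ is reflexive.*

(ii) *Some sequential method converges weakly to a point of $\bigcap_{i\in\mathbb N}S_i$ for every sequence of closed convex sets with nonempty intersection.*

(iii) *Some local method converges weakly to a minimizer of every 1-Lipschitzian convex function that has one.*

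*In this case, strong convergence can be achieved in (ii) and (iii) while storing a fixed number of vectors, functionals, and scalars. The method in (iii) needs only function values and subgradients.*

*Proof.* Corollaries 5.1 and 5.2 show that (ii) and (iii) each imply (i). Assume (i), and let $|||\cdot|||$ be an equivalent LUR norm. Proposition 2.1 and Corollary 4.1, with $J=|||\cdot|||$, give (ii) with strong convergence.

For (iii), let $f$ attain its minimum $f^*$ at $x^*$. We first construct a minimizing sequence $(a_k)_{k\ge1}$. On $\mathcal X\times\mathbb R$, the objective

$$J_k(x,t)=\big(|||x|||^2+(t+k)^2\big)^{1/2}$$

is a translate of an LUR norm. Run Algorithm 1.1 with this objective, the single constraint $f(x)-t\le0$, and subgradient cuts. By Theorem 3.1, some iterate $(a_k,s_k)$ satisfies $f(a_k)\le s_k+1/k$. Stop at the first one. Proposition 3.1(i) gives

$$s_k+k\le J_k(a_k,s_k)\le J_k(x^*,f^*)=f^*+k+o(1).$$

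Hence $f(a_k)\to f^*$.

Now run Algorithm 1.1 in $\mathcal X$ with $J=|||\cdot|||$, the single constraint set $S=\operatorname{Argmin}f$, and the cuts

$$H_n=\{x\mid f(x_n)+\langle x-x_n,t_n'\rangle\le f(a_{n+1})\},\qquad t_n'\in\partial f(x_n),$$

computing $a_{n+1}$ when it is needed. These cuts contain $S$. They are focusing because $f(x_n)\le f(a_{n+1})+\delta_n$. By Theorem 3.1, $(x_n)$ converges strongly to a point of $S$. ∎

**6.2. Projection onto an intersection.** Let $J=\|\cdot-w\|$. Conditions (B1), (B2), and (B3) then say that $\mathcal X$ is reflexive, is strictly convex, and has the Kadec–Klee property. By Theorem 5.2, these are exactly the spaces in which some sequential method converges strongly to a best approximation from every countable intersection of closed convex sets that admits one. In such a space the subproblem of Algorithm 1.1 is explicit. If $\ell\in\mathcal U$ and $\ell(w)>0$, then

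$$\mathfrak m(\ell)=w-\frac{\ell(w)}{\|\ell'\|}\,u,$$

where $u$ is the unit vector with $\langle u,\ell'\rangle=\|\ell'\|$.

**6.3. Failure of the classical update.** Algorithm 6.2 of [7] starts from $x_0=w$ and $D_0=\mathcal X$. When $J$ is differentiable at the iterates, it sets

$$x_{n+1}=\mathfrak m(D_n\cap S_{\mathrm i(n)}),\qquad D_{n+1}=\{x\mid\langle x-x_{n+1},\nabla J(x_{n+1})\rangle\ge0\}.\tag{6.1}$$

Theorem 3.1 does not extend to this update. A related failure of greedy convex approximation without uniform smoothness appears in [10].

**EXAMPLE 6.1.** *In $\ell^2$, there exist a continuous LUR convex function satisfying (B1)–(B3) and consistent equi-Lipschitzian affine constraints for which (6.1), under most violated constraint control, converges weakly to an infeasible point.*

*Proof.* Let $e_*,e_0,e_1,\dots$ be an orthonormal basis. For $n\ge1$, put $r_n=n/(n+1)$, choose $\theta_n\in\,]r_n/r_{n+1},1[$, and set

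$$p_n=r_ne_n,\qquad v_n=e_*-e_{n-1}+e_n+\theta_ne_{n+1},\qquad g_n=1-\langle\cdot,v_n\rangle/r_n.$$

Each set $S_n=\{g_n\le0\}$ contains $e_*$. Let $J=\sup_{n\ge0}J_n$, where

$$J_0(x)=\langle x,e_*\rangle+\frac{1+\|x\|^2}4,\qquad J_n(x)=\langle x,v_n\rangle+\frac{1-\theta_n}8\|x-p_n\|^2\quad(n\ge1).$$

The $J_n$ are equi-Lipschitzian on bounded sets, and $J_n(x)\to\langle x,e_*\rangle\le J_0(x)-1/4$. Near each point, $J$ is thus a finite maximum of strongly convex functions. Under the hypotheses in (2.1), convexity forces $J$ to tend to $J(x)$ uniformly on the segments $[x,y_n]$. Local strong convexity then gives $y_n\to x$. Since $J\ge J_0$, Proposition 2.1 applies.

The point $-2e_*$ minimizes $J_0$, and $J=J_0$ there, so $w=-2e_*$. Next, $J_n(p_n)=r_n\ge1/2$, whereas $J_0(p_n)<1/2$ and

$$J_m(p_n)\le\theta_mr_n+(1-\theta_m)/4<r_n\qquad(m\ge1,\ m\ne n).$$

Hence $J=J_n$ near $p_n$ and $\nabla J(p_n)=v_n$. It follows that $p_n=\mathfrak m(S_n)$, and that the half-space associated with $p_n$ in (6.1) is $S_n$. Moreover, $p_{n+1}\in S_n$ because $\theta_nr_{n+1}>r_n$.

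The most violated constraint is $g_1$ at $w$, and it is $g_{n+1}$ at $p_n$. By induction, $x_n=p_n$ for $n\ge1$. Thus $x_n\rightharpoonup0\notin S$. ∎

## 7. Further results.

In a nonreflexive dual space, the constraints met in applications are often weak* closed. This restriction changes the criterion.

**THEOREM 7.1.** *Let $\mathcal X=\mathcal Y'$, where $\mathcal Y$ is a separable Banach space. The following are equivalent.*

(i) *$\mathcal X$ is separable.*

(ii) *Some sequential method converges strongly to a point of $\bigcap_{i\in\mathbb N}S_i$ for every sequence of weak\* closed convex sets with nonempty intersection.*

*In this case, the method can be taken to be Algorithm 1.1.*

*Proof.* Assume (i). Then $\mathcal X$ has an equivalent dual LUR norm [9, Thm. II.2.6], which we take as $J$. It is weak* lower semicontinuous, and its lower level sets are weak* compact and metrizable. As in Proposition 2.1, it satisfies (B2) and the weak* version of (B3). The proofs of section 3 therefore apply with weak* convergence in place of weak convergence and with all slopes in $\mathcal Y$.

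If $x\notin S_i$, separating $S_i$ from the weak* compact ball $B(x,d(x,S_i)/2)$ gives a weak* closed cut at distance at least $d(x,S_i)/2$ from $x$. Since $d(\cdot,S_i)$ is weak* lower semicontinuous, these cuts are focusing for weak* convergence. The control of Corollary 4.1 gives (ii).

Now suppose that (ii) holds and (i) fails. For some $\varepsilon>0$, the unit ball contains an uncountable $\varepsilon$-separated set $A$. The ball is weak* compact and metrizable. After discarding countably many points, we may thus assume that every nonempty relatively weak* open subset of $A$ is uncountable.

Set $U_0=A$ and $Q_0=B(0,1)$. Suppose that $Q_k$ contains a nonempty relatively weak* open subset $U_k$ of $A$. Let $v_k\in Q_k$ be the limit of the outputs when $Q_k$ is repeated forever after the sets already presented. Repeat $Q_k$ until the output is within $\varepsilon/8$ of $v_k$. Choose $u\in U_k$ with $\|u-v_k\|\ge\varepsilon/2$, and a unit vector $y\in\mathcal Y$ with $\langle u-v_k,y\rangle>\varepsilon/3$. Put

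$$U_{k+1}=\{x\in U_k\mid\langle x-v_k,y\rangle>\varepsilon/3\},\qquad Q_{k+1}=\{x\in Q_k\mid\langle x-v_k,y\rangle\ge\varepsilon/3\}.$$

By weak* compactness, $\bigcap_kQ_k\ne\varnothing$. However, $\|v_{k+1}-v_k\|\ge\varepsilon/3$ for every $k$, so the outputs are not a Cauchy sequence. This contradicts (ii). ∎

Thus, with their usual preduals, $\ell^1$ and the trace class on $\ell^2$ admit a strongly convergent sequential method for weak* closed constraints. The space $L^\infty[0,1]$ and the space of measures on $[0,1]$ do not.
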